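\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\med}{\operatorname{med}}

\title{Optimal joint rates of asymptotic regularity and $T$-asymptotic regularity in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine which rates of asymptotic regularity and $T$-asymptotic regularity can hold simultaneously, in the worst case over normed spaces. We consider deterministic algorithms that evaluate a nonexpansive mapping $T$ only at their iterates, and we assume that $T$ leaves invariant a convex set containing the starting point and lying within distance $1$ of it. The optimal residual $\norm{x_n-Tx_n}$ for iterates travelling a total distance $L$ is exactly $e^{-L}$. For every nonincreasing sequence of bounds on $\norm{x_{n+1}-x_n}$, we compute the optimal residual up to an absolute constant and show that a generalized Halpern iteration attains it. In particular, if $\lceil ak\rceil$ is required to be a rate of asymptotic regularity, then the best rate of $T$-asymptotic regularity has order $k^{1/a}$ for $0<a<1$, $k\ln k$ for $a=1$, and $k$ for $a>1$. All lower bounds hold in a single nonseparable Banach space.
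\end{abstract}

\section{Introduction}

Let $X$ be a real normed space and $T:X\to X$ a nonexpansive mapping with fixed points. Dumitru and Leu\c stean \cite{DL} recently studied the \emph{inexact generalized Halpern iteration}
\begin{equation}\label{igH}
x_{n+1}=\delta_nf(x_n)+\alpha_nx_n+\beta_nTx_n+r_n,
\end{equation}
where $f$ is a contraction, $(r_n)$ is a sequence of errors, and $\alpha_n,\beta_n,\delta_n\ge0$ have sum at most $1$. For constant $f$, this is the iteration of Kanzow and Shehu \cite{KS}.

Two rates are computed in \cite{DL}. A mapping $\Phi:\N\to\N$ is a \emph{rate of asymptotic regularity} of $(x_n)$ if
\[
\norm{x_{n+1}-x_n}\le\frac1{k+1}\quad\text{for all }k\in\N,\ n\ge\Phi(k),
\]
and $\Psi:\N\to\N$ is a \emph{rate of $T$-asymptotic regularity} if
\[
\norm{x_n-Tx_n}\le\frac1{k+1}\quad\text{for all }k\in\N,\ n\ge\Psi(k).
\]
In the best case, \cite[Example 3]{DL}, both rates are linear, by a lemma of Sabach and Shtern \cite{SS}.

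In this paper we ask how far this pair of rates can be improved. For $\Psi$ alone the linear order is known to be optimal. This was proved by Park and Ryu \cite{PR} for deterministic algorithms in Hilbert spaces and by Contreras and Cominetti \cite{CC} for Mann iterations in normed spaces; see also \cite{LWR} for recent improvements of the upper bound and \cite{DGM} for lower bounds in $\ell_p$ norms. For $\Phi$ alone there is no obstruction, since a constant sequence has rate $0$. The problem is therefore to find the best $\Psi$ compatible with a given $\Phi$.

We solve it for the class of all deterministic algorithms that evaluate $T$ only at their iterates, with the normalization stated in the abstract (Definition \ref{def-adm}). Theorem \ref{thm-length} shows that every such algorithm on a certain Banach space $\X$ satisfies, for some $T$ and all $n$,
\[
\norm{x_n-Tx_n}\ \ge\ \prod_{m<n}\frac1{1+\norm{x_{m+1}-x_m}}\ \ge\ \exp\Big(-\sum_{m<n}\norm{x_{m+1}-x_m}\Big),
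\]
and that Halpern's iteration comes arbitrarily close to the right-hand side. Our main result is Theorem \ref{thm-steps}. If the steps must satisfy $\norm{x_{n+1}-x_n}\le s_n$, where $(s_n)$ is nonincreasing, then the optimal residual is, up to an absolute constant, the solution of
\begin{equation}\label{defR}
R_0=1,\qquad \tau_n=\min\{s_n,R_n/4\},\qquad R_{n+1}=(1-\tau_n)R_n+\tau_n^2 .
\end{equation}
A Kanzow--Shehu iteration attains this order for all $n$ at once. Thus no viscosity term, extrapolation or adaptive rule gains more than a constant factor. As a consequence, Theorem \ref{thm-rates} shows that a nondecreasing unbounded $\Phi$ is compatible with $T$-asymptotic regularity if and only if $\sum_k\Phi(k)/k^2=\infty$, and it identifies the best $\Psi$. Section \ref{sec-ex} treats linear and sublinear $\Phi$.

The closest earlier results concern Halpern's iteration with given weights. Bravo, Champion and Cominetti \cite{BCC} found its exact worst-case residual for monotone weights. That residual obeys a recursion of the form \eqref{defR}, with the anchor weights in place of $\tau_n$, and has order $\ln n/n$ for harmonic weights. Bravo, Cominetti and Lee \cite[Proposition 1]{BCL} give tight bounds for both the steps and the residuals. Our upper bounds adapt these estimates, using the term $\alpha_nx_n$ to slow the iteration down. The main new contribution is the lower bounds, which apply to every algorithm in the class. They use the resisting oracle method of Nemirovski and Yudin \cite{NY}. Path lengths have also been studied for gradient descent \cite{GBR} and for following nested convex sets \cite[Proposition 20]{MG}, but we use no results from these works.

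\medskip
\noindent\textbf{Notation:} $\N=\{0,1,\dots\}$, and $c_{00}$ is the space of finitely supported real sequences indexed by $\N$. Inequalities, minima, maxima and absolute values in $c_{00}$ are taken coordinatewise. The median of three reals is denoted by $\med$, and $[t]=\med(0,t,1)$. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded above and below by positive constants.

\section{Quantitative notions and lemmas}

We always start from $x_0=0$.

\begin{definition}\label{def-adm}
A nonexpansive mapping $T:X\to X$ with fixed points is \emph{admissible} if $T(C)\subseteq C$ for some convex subset $C$ of the closed unit ball with $0\in C$.
\end{definition}

This holds if $\norm{Tx}\le1$ for all $x$. It also holds if $T$ has a fixed point $p$ with $\norm p\le1/2$, as one can take for $C$ the closed ball of centre $p$ and radius $1/2$. Any $T$ with fixed points and any starting point reduce to the latter case by translation and rescaling.

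\begin{definition}
An \emph{algorithm} on $X$ is a sequence of arbitrary mappings $A_n:X^{n+1}\to X$. Applied to $T$, it generates
\[
x_0=0,\qquad x_{n+1}=A_n(Tx_0,\dots,Tx_n).
\]
A rate is \emph{uniform} for the algorithm if it is valid for every admissible $T:X\to X$.
\end{definition}

The iteration \eqref{igH} is an algorithm whenever $f$, the parameters and the errors are fixed independently of $T$, or are computed from the values $Tx_m$ already seen. A method with several evaluations of $T$ per step is covered if every evaluation point is counted as an iterate.

For the rest of this section, $(s_n)$ is a nonincreasing sequence in $[0,\infty]$, and $(R_n)$, $(\tau_n)$ are defined by \eqref{defR}.

\begin{lemma}\label{lem-R}
\begin{enumerate}
\item $0<(1-\tau_n)R_n\le R_{n+1}\le(1-\frac34\tau_n)R_n$. In particular, $(R_n)$ and $(\tau_n)$ are nonincreasing and $\tau_n\le1/4$.
\item $R_{n+1}\le(1-t)R_n+t^2$ for all $t\in[0,\tau_n]$.
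\item $R_n\ge13/(3n+13)$.
\item $R_n\to0$ if and only if $\sum_n\min\{s_n,1\}=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $R_{n+1}=R_n-\tau_n(R_n-\tau_n)$ and $0\le\tau_n\le R_n/4$, so (i) follows by induction. The function $t\mapsto t(R_n-t)$ increases on $[0,R_n/4]$. This gives (ii), and also $R_{n+1}\ge R_n(1-\frac3{16}R_n)$. Hence $1/R_{n+1}\le1/R_n+3/13$, which yields (iii).

By (i), $R_n\to0$ if and only if $\sum_n\tau_n=\infty$. Now (iv) follows from
\[
\tfrac14\big(\inf\nolimits_mR_m\big)\min\{s_n,1\}\le\tau_n\le\min\{s_n,1\}.\qedhere
\]
\end{proof}

The next lemma will supply the parameters of the optimal iteration.

\begin{lemma}\label{lem-E}
Let $E_0=1/2$, $E_{n+1}=(1-2\tau_n)E_n+2\tau_n^2$ and $\eps_n=2(R_n-E_n)$. Then, for all $n\in\N$,
\[
\tau_n\le E_n\le R_n/2,\qquad 0\le\eps_{n+1}\le\eps_n\le1,\qquad E_{n+1}+\eps_{n+1}=E_n+\eps_n-\eps_n\tau_n .
\]
\end{lemma}
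\begin{proof}
The first claim holds for $n=0$. Assume it for $n$. Since $E_{n+1}$ is a convex combination of $E_n$ and $\tau_n$, we get $E_{n+1}\ge\tau_n\ge\tau_{n+1}$. Moreover,
\[
E_{n+1}\le\tfrac12(1-2\tau_n)R_n+2\tau_n^2=\tfrac12R_{n+1}-\tfrac12\tau_n(R_n-3\tau_n)\le\tfrac12R_{n+1}.
\]
Next, $R_n-R_{n+1}=\tau_n(R_n-\tau_n)$ and $E_n-E_{n+1}=2\tau_n(E_n-\tau_n)$. Therefore
\[
\eps_n-\eps_{n+1}=2\tau_n(R_n-2E_n+\tau_n)\ge0,
\]
while $\eps_0=1$ and $\eps_n\ge R_n>0$. Finally, $E_n+\eps_n=2R_n-E_n$ decreases at step $n$ by $2\tau_n(R_n-E_n)=\eps_n\tau_n$.
\end{proof}

For the lower bound we need an average of the future values of $\tau_n$. Define
\[
\nu_n=\sum_{j\ge n}\tau_j^2\prod_{i=n}^{j-1}(1-\tau_i),\qquad G_n=R_n-\nu_n .
\]

\begin{lemma}\label{lem-G}
For all $n\in\N$:
\begin{enumerate}
\item $0\le\nu_{n+1}\le\nu_n\le\tau_n$ and $\frac34R_n\le G_n\le R_n$;
\item $\frac9{16}R_n\le G_{n+1}\le(1-\tau_n)G_n+2(\nu_n-\nu_{n+1})$;
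\item $G_{n+1}(1+\frac12\nu_{n+1})\le G_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum $\sum_{j\ge n}\tau_j\prod_{i=n}^{j-1}(1-\tau_i)$ telescopes and is at most $1$, so $\nu_n\le\tau_n$. From $\nu_n=\tau_n^2+(1-\tau_n)\nu_{n+1}$ we get
\[
\Delta_n:=\nu_n-\nu_{n+1}=\tau_n(\tau_n-\nu_{n+1})\in[0,\tau_n^2].
\]
This proves (i). Furthermore, $\tau_n(\tau_n-\nu_n)=(1-\tau_n)\Delta_n$, and hence
\[
G_{n+1}-(1-\tau_n)G_n=\Delta_n+\tau_n(\tau_n-\nu_n)=(2-\tau_n)\Delta_n\in[0,2\Delta_n].
\]
As $(1-\tau_n)G_n\ge\frac9{16}R_n$, (ii) follows. For (iii), note that
\[
G_n-G_{n+1}=\tau_n(R_n-\tau_n)-\Delta_n\ge\tau_n(R_n-2\tau_n)\ge\tfrac12\tau_nR_n\ge\tfrac12\nu_{n+1}G_{n+1}.\qedhere
\]
\end{proof}

\section{A Kanzow--Shehu iteration with prescribed steps}

All our upper bounds use \eqref{igH} with $f=0$, $r_n=0$ and $\alpha_n+\beta_n+\delta_n=1$. This is the Kanzow--Shehu iteration anchored at the starting point:
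\begin{equation}\label{KS}
x_0=0,\qquad x_{n+1}=\alpha_nx_n+\beta_nTx_n .
\end{equation}
It is Halpern's iteration if $\alpha_n=0$ for all $n$. In the following lemma, $(\tau_n)$, $(E_n)$ and $(\eps_n)$ are arbitrary real sequences.

\begin{lemma}\label{lem-upper}
Assume that $E_0+\eps_0\ge1$ and that, for all $n\in\N$,
\[
0\le\tau_n\le E_n,\qquad 0\le\eps_{n+1}\le\eps_n\le1,\qquad E_{n+1}+\eps_{n+1}=E_n+\eps_n-\eps_n\tau_n .
\]
Let $h_n=\tau_n/E_n$, with $h_n=0$ if $E_n=0$, and take
\[
\alpha_n=1-h_n,\qquad\beta_n=h_n(1-\eps_n),\qquad\delta_n=h_n\eps_n .
\]
Then, for every admissible $T$ on a normed space, the iteration \eqref{KS} satisfies
\[
\norm{x_{n+1}-x_n}\le\tau_n,\qquad\norm{x_n-Tx_n}\le E_n+\eps_n .
\]
\end{lemma}
\begin{proof}
The iterates remain in the set $C$ of Definition \ref{def-adm}, so $\norm{Tx_n}\le1$. Put $S_n=(1-\eps_n)T$. Then $x_{n+1}=x_n+h_n(S_nx_n-x_n)$, and both conclusions follow from
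\[
\norm{S_nx_n-x_n}\le E_n ,
\]
which we prove by induction. For $n=0$, the left-hand side is at most $1-\eps_0\le E_0$. If the inequality holds for $n$, then
\begin{align*}
\norm{S_{n+1}x_{n+1}-x_{n+1}}&\le(\eps_n-\eps_{n+1})+\norm{S_nx_{n+1}-S_nx_n}+\norm{S_nx_n-x_{n+1}}\\
&\le(\eps_n-\eps_{n+1})+(1-\eps_n)h_nE_n+(1-h_n)E_n=E_{n+1}.\qedhere
\end{align*}
\end{proof}

\section{A resisting oracle}

We build a space with one finite-dimensional coordinate at each node of a tree. Each evaluation of $T$ will disclose one more node of a hidden branch.

\subsection{The space $\X$}

A \emph{weight} is a vector $w=(w_0,\dots,w_{d-1})$ of positive reals, with $d\ge1$. Let $V_w$ be the space of all $v\in c_{00}$ supported in $\{0,\dots,d-1\}$, with the norm $\norm v_w=\sum_{k<d}w_k|v_k|$. We write $w'\preceq w$ if $w'$ has length at least $d$ and $w'_k\le w_k$ for $k<d$. In this case $V_w\subseteq V_{w'}$, and the inclusion does not increase norms.

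A \emph{node} is either the empty sequence $\emptyset$ or a finite sequence
\[
\sigma=\big((w^0,a_0),\dots,(w^n,a_n)\big)
\]
with weights $w^n\preceq\dots\preceq w^0$ and labels $a_i\in[0,1]$. We call $w^n$ the weight of $\sigma$ and put $V_\sigma=V_{w^n}$, $V_\emptyset=\{0\}$. The \emph{children} of a node are the nodes obtained by appending one term. Because of the labels, there are uncountably many children of each permitted weight.

Let $\X$ consist of the families $x=(x(\sigma))_\sigma$, with $x(\sigma)\in V_\sigma$, such that
\[
\norm x:=\sup_\sigma\norm{x(\sigma)}_{V_\sigma}<\infty
\]
and, for every node $\sigma$, we have $x(\sigma')=x(\sigma)$ for all but countably many children $\sigma'$ of $\sigma$. The last condition is preserved under linear combinations and limits of sequences. Hence $\X$ is a closed subspace of an $\ell_\infty$-sum, and so a Banach space.

Let $\sigma_0,\sigma_1,\dots$ be a finite or infinite branch: $\sigma_0$ is a child of $\emptyset$, and $\sigma_{i+1}$ is a child of $\sigma_i$. For a bounded family $z_i\in V_{\sigma_i}$, define $\J(z_i)_i$ as follows. Its value at $\sigma$ is $z_i$, where $i$ is the largest index such that $\sigma$ equals or extends $\sigma_i$, and is $0$ if there is no such index. The value at a node is then shared by all its children but at most one. Thus $\J$ is a linear mapping into $\X$, and
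\begin{equation}\label{normJ}
\norm{\J(z_i)_i}=\sup_i\norm{z_i}_{V_{\sigma_i}} .
\end{equation}

\subsection{Main technical lemma}\label{sec-constr}

Fix an algorithm $(A_n)$ on $\X$ and a mapping $\Theta:c_{00}\to c_{00}$ with nonnegative values. Put $\sigma_{-1}=\emptyset$ and $x_0=0$. At the beginning of stage $n\in\N$, we have nodes $\sigma_{-1},\dots,\sigma_{n-1}$, points $x_0,\dots,x_n$ and answers $y_0,\dots,y_{n-1}$. Set
\[
v_n=x_n(\sigma_{n-1}).
\]
To carry out stage $n$, we must supply a weight $w^n$, with $w^n\preceq w^{n-1}$ if $n\ge1$, and a vector $b_n\in V_{w^n}$ satisfying the following hypotheses:

\medskip
\begin{tabular}{ll}
(H1)& $\Theta v_m\le b_n$ for all $m\le n$;\\[1mm]
(H2)& $U_n(v):=\min\{\Theta v,b_n\}$ is nonexpansive from $V_{\sigma_{n-1}}$ to $V_{w^n}$;\\[1mm]
(H3)& $\norm{b_n}_{w^n}\le1$.
\end{tabular}

\medskip\noindent
We then choose a child $\sigma_n$ of $\sigma_{n-1}$, of weight $w^n$, such that $x_m(\sigma_n)=x_m(\sigma_{n-1})$ for all $m\le n$. This excludes only countably many children. Finally, we put
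\[
y_n=\J\big(U_i(x_n(\sigma_{i-1}))\big)_{0\le i\le n},\qquad x_{n+1}=A_n(y_0,\dots,y_n).
\]
By the choice of the nodes, $x_m(\sigma_i)=v_m$ whenever $i\ge m-1$. In particular, $x_{n+1}-x_n$ has the value $v_{n+1}-v_n$ at $\sigma_n$. So at the end of stage $n$ we already know that
\begin{equation}\label{step}
\norm{v_{n+1}-v_n}_{w^n}\le\norm{x_{n+1}-x_n}.
\end{equation}

\begin{lemma}\label{lem-main}
Assume that all stages are carried out, and define
\[
T:\X\to\X,\qquad Tx=\J\big(U_i(x(\sigma_{i-1}))\big)_{i\in\N}.
\]
Then $T$ is admissible and $\{0\}\cup T(\X)$ has diameter at most $1$. The algorithm, applied to $T$, generates $(x_n)$, and
\[
\norm{x_n-Tx_n}\ge\norm{\Theta v_n-v_n}_{w^n}\quad\text{for all }n\in\N.
\]
\end{lemma}
\begin{proof}
We have $0\le U_i(v)\le b_i$. Hence, by (H3) and \eqref{normJ}, $T$ is well defined and the bound on the diameter holds. By (H2) and \eqref{normJ}, $T$ is nonexpansive. If $z_{-1}=0$ and $z_i=U_i(z_{i-1})$, then $\J(z_i)_{i\in\N}$ is a fixed point. Thus $T$ is admissible.

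For $i\ge n$, (H1) gives
\[
U_i(x_n(\sigma_{i-1}))=\min\{\Theta v_n,b_i\}=\Theta v_n .
\]
This does not depend on $i$, so $Tx_n=y_n$, and the algorithm generates $(x_n)$. Finally, the value of $Tx_n-x_n$ at $\sigma_n$ is $\Theta v_n-v_n$.
\end{proof}

\subsection{An overflow mapping}

For the main theorem we use the mapping
\begin{equation}\label{theta}
(\Theta v)_0=[v_0]+1,\qquad(\Theta v)_k=[v_k]+[v_{k-1}-1]\quad(k\ge1).
\end{equation}
One unit of mass enters at site $0$. Each site keeps up to one unit and passes up to one further unit to the next site. Part (i) below is a weighted form of the familiar fact that order-preserving, mass-preserving mappings are nonexpansive in $\ell_1$ \cite{CT}.

\begin{lemma}\label{lem-theta}
Let $\Theta$ be given by \eqref{theta}, and let $v,v'\in c_{00}$.
\begin{enumerate}
\item If $(w_k)$, $(w'_k)$ are positive sequences with $\max\{w'_k,w'_{k+1}\}\le w_k$ for all $k$, then
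\[
\sum_kw'_k|(\Theta v-\Theta v')_k|\le\sum_kw_k|v_k-v'_k|.
\]
\item $\sum_k|(\Theta v-v)_k|\ge1$.
\item Let $d\ge1$ and $v_k=0$ for $k\ge d$. Then $(\Theta v)_k=0$ for $k>d$, and $(\Theta v)_d>0$ implies $(\Theta v)_{d-1}\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the inequality $|[t]-[t']|+|[t-1]-[t'-1]|\le|t-t'|$.

For (ii), put $g_{-1}=1$ and $g_k=[v_k-1]$. If $v_k\le2$, then $v_k-[v_k]\le g_k$, so $(\Theta v-v)_k\ge g_{k-1}-g_k$. If $v_k>2$, then $g_{k-1}-g_k\le0$. In both cases $|(\Theta v-v)_k|\ge g_{k-1}-g_k$. Sum over $k$ and use that $g_k=0$ for large $k$.

The first assertion of (iii) is clear. If $(\Theta v)_d>0$, then $v_{d-1}>1$, so $(\Theta v)_{d-1}\ge[v_{d-1}]=1$.
\end{proof}

\section{Main theorems}

\subsection{Prescribed total length}

The mapping used in the next proof is modelled on the classical mapping $x(t)\mapsto\min\{1,x(t)+t\}$ on $C[0,1]$; see \cite{GK} for examples of this type.

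\begin{theorem}\label{thm-length}
\begin{enumerate}
\item For every algorithm on $\X$ there is a nonexpansive $T:\X\to\X$ with a fixed point of norm $1/2$ such that, for all $n\in\N$,
\[
\norm{x_n-Tx_n}\ge\prod_{m<n}\frac1{1+\norm{x_{m+1}-x_m}}\ge\exp\Big(-\sum_{m<n}\norm{x_{m+1}-x_m}\Big).
\]
\item Let $n\in\N$ and $0<L\le n$. For every admissible $T$ on a normed space, Halpern's iteration with $\delta_m=(1-L/n)^{m+1}$ satisfies
\[
\sum_{m<n}\norm{x_{m+1}-x_m}\le L,\qquad\norm{x_n-Tx_n}\le e^{-L}+\frac Ln .
\]
\end{enumerate}
\end{theorem}

Thus $e^{-L}$ is the infimum of the residuals that can be guaranteed with total length $L$. This is true both for admissible mappings and for the smaller class of those with a fixed point of norm at most $1/2$.

\begin{proof}
(i) We use weights of length one and identify the corresponding vectors with reals. Let $\Theta v=\max\{v_0,0\}+1$. At stage $n$, take
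\[
N_n=\prod_{m<n}(1+\norm{x_{m+1}-x_m}),\qquad w^n=1/N_n,\qquad b_n=N_n .
\]
Since $(N_n)$ is nondecreasing, $w^n\preceq w^{n-1}$, and (H2), (H3) hold. By \eqref{step}, for $m<n$,
\[
|v_{m+1}-v_m|\le N_m\norm{x_{m+1}-x_m}=N_{m+1}-N_m .
\]
As $v_0=0$, we obtain $|v_m|\le N_m-1$ for $m\le n$, which gives (H1). Since $\Theta v_n-v_n\ge1$, Lemma \ref{lem-main} yields a mapping $T$ with $\norm{x_n-Tx_n}\ge1/N_n$ for all $n$.

It remains to add a fixed point of norm $1/2$. Choose a child $\pi\ne\sigma_0$ of $\emptyset$, of weight $1$, such that $x_n(\pi)=0$ for all $n$. Again, only countably many children are excluded. Let $\chi\in\X$ have the value $1$ at $\pi$ and at its extensions, and $0$ elsewhere. Put $t(x)=\med(0,x(\pi),1/2)$ and
\[
T'x=\J\Big(\med\big(t(x)N_i,\ U_i(x(\sigma_{i-1})),\ (1-t(x))N_i\big)\Big)_{i\in\N}+t(x)\chi .
\]
The two summands have disjoint supports, $t$ is $1$-Lipschitz, and the median is $1$-Lipschitz for the maximum norm. Hence $T'$ is nonexpansive. Since $t(x_n)=0$, we have $T'x_n=Tx_n$ for all $n$. The point $p=\J(N_i/2)_i+\chi/2$ has norm $1/2$ and satisfies $t(p)=1/2$, so $T'p=p$. Thus $T'$ is the required mapping.

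(ii) Apply Lemma \ref{lem-upper} with $\tau_m=E_m=L/n$ and $\eps_m=(1-L/n)^{m+1}$.
\end{proof}

\subsection{Prescribed bounds on the steps}

Theorem \ref{thm-length} does not account for the term $\tau_n^2$ in \eqref{defR}. For steps of size $1/n$, it only gives a residual of order $1/n$, whereas the true order is $\ln n/n$. The next theorem gives the correct order for every nonincreasing sequence of bounds. We have not tried to optimize the constants.

\begin{theorem}\label{thm-steps}
Let $(s_n)$ be a nonincreasing sequence in $[0,\infty]$, and let $(R_n)$ be defined by \eqref{defR}.
\begin{enumerate}
\item There are parameters, depending only on $(s_n)$, such that for every admissible $T$ on a normed space the iteration \eqref{KS} satisfies
\[
\norm{x_{n+1}-x_n}\le s_n\quad\text{and}\quad\norm{x_n-Tx_n}\le2R_n\quad\text{for all }n\in\N.
\]
\item For every algorithm on $\X$ there is an admissible $T$, with $\{0\}\cup T(\X)$ of diameter at most $1$, such that for all $n\in\N$ the following holds: if $\norm{x_{m+1}-x_m}\le s_m$ for all $m<n$, then
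\[
\norm{x_n-Tx_n}\ge\frac{R_n}{12000}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Combine Lemmas \ref{lem-E} and \ref{lem-upper}, noting that $\tau_n\le s_n$ and $E_n+\eps_n=2R_n-E_n\le2R_n$.

(ii) Modify the algorithm so that it stays at $x_n$ whenever its proposed step is longer than $s_n$. This does not change the iterates before the first such step. We may therefore assume that $\norm{x_{n+1}-x_n}\le s_n$ for all $n$, whatever the answers are.

Let $\Theta$ be given by \eqref{theta}, let $Z=9000$, and define
\[
w_{n,k}=\frac{G_n}Z\Big(1+\frac{\nu_nk}2\Big)\qquad(n,k\in\N).
\]
By Lemma \ref{lem-G}(i),(iii),
\begin{equation}\label{weights}
w_{n+1,k}\le w_{n+1,k+1}\le w_{n,k},\qquad w_{n,k}\ge R_n/12000 .
\end{equation}
At stage $n$ of the construction in Section \ref{sec-constr}, take
\[
b_n=\max_{m\le n}\Theta v_m,\qquad d_n=1+\max\{k\mid b_{n,k}>0\},\qquad w^n=(w_{n,k})_{k<d_n}.
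\]
Then $w^n\preceq w^{n-1}$ for $n\ge1$, and (H1) holds by definition. Hypothesis (H2) follows from \eqref{weights} and Lemma \ref{lem-theta}(i). Once (H3) is verified at every stage, Lemma \ref{lem-main}, Lemma \ref{lem-theta}(ii) and \eqref{weights} give the conclusion.

To prove (H3), we first describe $b_n$. We have $b_0=(1,0,0,\dots)$ and $d_0=1$. Since $v_{n+1}\in V_{w^n}$, Lemma \ref{lem-theta}(iii) shows by induction that
\[
d_n\le d_{n+1}\le d_n+1,\qquad b_{n,k}\ge1\quad\text{for }k\le d_n-2 .
\]
Also $0\le b_{n,k}\le2$. Hence $F_n=\sum_kb_{n,k}$ and $M_n=\sum_kkb_{n,k}$ satisfy
\begin{equation}\label{FM}
d_n-1\le F_n\le2d_n,\qquad\tfrac12d_n(d_n-3)\le M_n\le d_n^2 .
\end{equation}
Hypothesis (H3) states that
\[
D_n:=G_n\big(F_n+\tfrac12\nu_nM_n\big)\le Z .
\]
We have $D_0=G_0\le1$. Assume that $D_m\le Z$ for all $m\le n$, so that stages $0,\dots,n$ have been carried out. We distinguish two cases.

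\medskip\noindent
\emph{Case 1: $R_nd_n\le259$.} Then $R_nd_{n+1}\le260$. Using $G_{n+1}\le R_n$, $\nu_{n+1}\le R_n/4$ and \eqref{FM}, we get
\[
D_{n+1}\le2R_nd_{n+1}+\tfrac18(R_nd_{n+1})^2\le520+8450<Z .
\]

\noindent
\emph{Case 2: $R_nd_n>259$.} We first show that $\tau_n=s_n$. Suppose not, so that $\tau_n=R_n/4$. Let $\ell=\lceil48/R_n\rceil$, so $R_n\ell\le49$. Since $n\ge d_n-1>258/R_n$, the index $m=n-\ell$ is nonnegative. We have $\tau_j\ge R_n/4$ for all $j\le n$, so Lemma \ref{lem-R}(i) gives
\[
R_n\le\exp\big(-\tfrac3{16}R_n\ell\big)R_m\le e^{-9}R_m .
\]
On the other hand, $\frac34R_m(d_m-1)\le G_mF_m\le D_m\le Z$. It follows that
\[
R_nd_n\le R_n(d_m+\ell)\le1+12000e^{-9}+49<52,
\]
a contradiction. Thus $\tau_n=s_n$.

Since $b_n\ge\Theta v_n$, we have $0\le b_{n+1}-b_n\le|\Theta v_{n+1}-\Theta v_n|$. By Lemma \ref{lem-theta}(i), \eqref{weights} and \eqref{step},
\[
\norm{b_{n+1}-b_n}_{w^{n+1}}\le\norm{v_{n+1}-v_n}_{w^n}\le s_n=\tau_n .
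\]
Write $\Delta_n=\nu_n-\nu_{n+1}\ge0$. Applying Lemma \ref{lem-G}(ii), we obtain
\begin{align*}
D_{n+1}&\le G_{n+1}\big(F_n+\tfrac12\nu_{n+1}M_n\big)+Z\tau_n\\
&=G_{n+1}\big(F_n+\tfrac12\nu_nM_n\big)-\tfrac12G_{n+1}\Delta_nM_n+Z\tau_n\\
&\le(1-\tau_n)D_n+Z\tau_n+\Delta_n\Big(2F_n+\big(\nu_n-\tfrac12G_{n+1}\big)M_n\Big).
\end{align*}
By Lemma \ref{lem-G}, $\nu_n-\frac12G_{n+1}\le\frac14R_n-\frac9{32}R_n=-\frac1{32}R_n$. So, by \eqref{FM}, the factor multiplying $\Delta_n$ is at most
\[
d_n\Big(4-\frac{R_n(d_n-3)}{64}\Big),
\]
which is negative because $R_n(d_n-3)>256$. We conclude that $D_{n+1}\le(1-\tau_n)Z+Z\tau_n=Z$. This completes the induction.
\end{proof}

Unlike Theorem \ref{thm-length}(i), part (ii) only provides a fixed point of norm at most $1$. We do not claim it for the class of mappings with a fixed point of norm at most $1/2$.

\subsection{Prescribed rate of asymptotic regularity}

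Let $\Phi:\N\to\N$ be nondecreasing and unbounded. Define
\begin{equation}\label{sPhi}
s_n=\infty\quad\text{if }n<\Phi(0),\qquad s_n=\frac1{k+1}\quad\text{if }\Phi(k)\le n<\Phi(k+1).
\end{equation}
Then $\Phi$ is a rate of asymptotic regularity of $(x_n)$ if and only if $\norm{x_{n+1}-x_n}\le s_n$ for all $n$. Let $(R_n)$ be given by \eqref{defR} and, if $R_n\to0$, put
\[
\Psi_\Phi(k)=\min\Big\{n\in\N\ \Big|\ R_n\le\frac1{k+1}\Big\}.
\]

\begin{theorem}\label{thm-rates}
Let $\Phi:\N\to\N$ be nondecreasing and unbounded.
\begin{enumerate}
\item Assume that $\sum_{k\ge1}\Phi(k)/k^2<\infty$. If an algorithm on $\X$ has the uniform rate of asymptotic regularity $\Phi$, then $\inf_n\norm{x_n-Tx_n}>0$ for some admissible $T$.
\item Assume that $\sum_{k\ge1}\Phi(k)/k^2=\infty$. Then $R_n\to0$, and some iteration \eqref{KS} has, in every normed space, the uniform rate of asymptotic regularity $\Phi$ and the uniform rate of $T$-asymptotic regularity $k\mapsto\Psi_\Phi(2k+1)$.
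\item If an algorithm on $\X$ has uniform rates $\Phi$ and $\Psi$ of asymptotic and $T$-asymptotic regularity, respectively, then
\[
\Psi(12000(k+1)-1)\ge\Psi_\Phi(k)\quad\text{for all }k\in\N.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Exchanging the order of summation gives
\[
\sum_{n\ge\Phi(0)}s_n=\sum_{j\ge0}\frac{\Phi(j+1)-\Phi(j)}{j+1}=\sum_{k\ge1}\frac{\Phi(k)-\Phi(0)}{k(k+1)} .
\]
By Lemma \ref{lem-R}(iv), $R_n\to0$ if and only if $\sum_k\Phi(k)/k^2=\infty$. Now (i) and (ii) follow from Theorem \ref{thm-steps}. For (iii), apply Theorem \ref{thm-steps}(ii) at $n=\Psi(12000(k+1)-1)$ to get $R_n\le1/(k+1)$.
\end{proof}

Thus $\Psi_\Phi$ is the optimal companion of $\Phi$, up to a linear change of the argument.

\section{Examples}\label{sec-ex}

We compute $\Psi_\Phi$ for linear and sublinear $\Phi$, with $(s_n)$ given by \eqref{sPhi}. If $s_n\le1/n$ for all large $n$, then Lemma \ref{lem-R}(iii) gives an $n_0$ such that $\tau_n=s_n$ for $n\ge n_0$. In this case, for $n\ge n_0$,
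\begin{equation}\label{closed}
R_n=P_n\Big(R_{n_0}+\sum_{m=n_0}^{n-1}\frac{s_m^2}{P_{m+1}}\Big),\qquad\text{where }P_n=\prod_{m=n_0}^{n-1}(1-s_m).
\end{equation}

\subsection{Example 1: linear rates}

\begin{proposition}\label{prop-lin}
Let $a>0$ and $\Phi(k)=\lceil ak\rceil$. Then, with constants depending on $a$,
\[
R_n\asymp\begin{cases}n^{-a}&\text{if }a<1,\\ (\ln n)/n&\text{if }a=1,\\ 1/n&\text{if }a>1,\end{cases}
\qquad\qquad
\Psi_\Phi(k)\asymp\begin{cases}k^{1/a}&\text{if }a<1,\\ k\ln k&\text{if }a=1,\\ k&\text{if }a>1.\end{cases}
\]
\end{proposition}
\begin{proof}
Here $s_n=1/(\lfloor n/a\rfloor+1)$, so $a/(n+a)\le s_n\le a/n$. If $a\le1$, then \eqref{closed} applies with $P_n\asymp n^{-a}$ and $s_m^2/P_{m+1}\asymp m^{a-2}$. This gives the first two cases.

Let $a>1$. The lower bound is Lemma \ref{lem-R}(iii). Put $B=\max\{8a,a^2/(a-1)\}$. We prove by induction that $R_n\le B/q$, where $q=n+a$. This is clear for $n=0$. Assume it for $n$. If $R_n\le B/(q+1)$, then $R_{n+1}\le B/(q+1)$ as well. Otherwise $R_n>B/(2q)\ge4a/q$, so $a/q\le\tau_n$, and Lemma \ref{lem-R}(ii) gives
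\[
R_{n+1}\le\Big(1-\frac aq\Big)\frac Bq+\frac{a^2}{q^2}\le\frac Bq-\frac B{q^2}\le\frac B{q+1}.
\]
The estimates for $\Psi_\Phi$ follow by inversion.
\end{proof}

Let us compare this with \cite[Example 3]{DL}. For $x_0=0$, $f=0$, no errors and a fixed point of norm at most $1/2$, the rates given there are $\Phi(k)=24(k+1)$ and $\Psi(k)=36(k+1)$. By Proposition \ref{prop-lin}, the slope $24$ can be lowered to any $a>1$ while $\Psi$ stays linear. It cannot be lowered to any $a<1$, even for this class of mappings, since Theorem \ref{thm-length}(i) then gives a residual of order at least $n^{-a}$. For the class of admissible mappings, the endpoint $a=1$ costs exactly a logarithmic factor.

\subsection{Example 2: sublinear rates}

\begin{proposition}
Let $\Phi:\N\to\N$ be nondecreasing and unbounded.
\begin{enumerate}
\item If $\Phi(k)=o(k)$, then no algorithm on $\X$ with the uniform rate of asymptotic regularity $\Phi$ has a polynomial uniform rate of $T$-asymptotic regularity.
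\item If $\Phi(k)=\lceil k/\ln(k+2)\rceil$, then $\Psi_\Phi(k)=\exp(k^{1+o(1)})$.
\item If $\Phi(k)=O(k/(\ln k)^{1+\eta})$ for some $\eta>0$, then no algorithm on $\X$ with the uniform rate $\Phi$ is $T$-asymptotically regular for every admissible $T$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i) we have $ns_n\to0$. By \eqref{closed}, $R_n\ge R_{n_0}P_n=n^{-o(1)}$, and Theorem \ref{thm-steps}(ii) applies. In (ii) we have $s_n\sim1/(n\ln n)$. Hence $P_n=(\ln n)^{-1+o(1)}$ and the sum in \eqref{closed} is bounded, so $R_n=(\ln n)^{-1+o(1)}$. Part (iii) follows from Theorem \ref{thm-rates}(i).
\end{proof}

\end{document}
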